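# Bounds for Regret against Arbitrary Transformations of the Action Sequence on Fixed Reward Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Φ-regret when each member of Φ is an arbitrary function of the agent's whole sequence of actions. Such a transformation may revise an early action in light of later ones, which can reveal the early rewards. We show that no-regret learning is nevertheless possible, provided that the reward schedule is fixed before play.

For a known horizon $T$, any finite action set, and any known set of at most $m$ transformations ($m\ge16$), we achieve expected average regret $O(1/\ln(e+\ln T/\ln\ln m))$. A matching worst-case lower bound holds whenever $m$ exceeds an absolute constant; it uses up to exponentially many actions. For any such fixed $m$, the minimax average regret over all action sets is therefore $\Theta(1/\ln\ln T)$. On a fixed set of two or more actions it lies between $\Omega(1/\ln T)$ and $O(\ln\ln\ln T/\ln T)$, and the upper bound needs only bandit feedback. An adaptive adversary can force linear regret. Our algorithms are not computationally efficient.

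## 1 Introduction

In this paper, we ask which ways of rewriting its own play an agent can avoid regretting. In an online decision problem (ODP), an agent chooses an action in each round and then receives a reward. Building on Greenwald and Jafari [2003], Greenwald, Li and Marks [2006] compare the agent's reward with that of each transformation $\phi\in\Phi$ of its actions. They show that regret matching has average regret at most $\sqrt{2\ln|\Phi|/T}$ on every reward schedule. Their transformations apply one rule to each round separately, and they propose extending the framework to transformations that change over time.

Several such extensions are known. A transformation may depend on the round [Rakhlin et al., 2011], on the history [Lehrer, 2003, Blum and Mansour, 2007], on the last few actions [Mohri and Yang, 2014], or on the state of a transducer that reads the actions in order [Mohri and Yang, 2017]. All of these are *causal*: the replacement for round $t$ does not depend on later actions.

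Many ordinary regrets are not causal. An agent may wish it had made the same decisions a week earlier, or skipped every change that it later reversed. More generally, an offline program may read the agent's log and propose a better one. The fixed-point argument behind regret matching does not cover these cases. The replacement for round $t$ depends on later actions, and those depend on the rewards of round $t$. By learning, the agent gives the transformation information that it lacked when it acted.

We show that causality can be dropped entirely for finite Φ, as long as the reward schedule is fixed before play. To our knowledge, no sublinear bound was previously known in this generality. The first two results below assume that the agent knows Φ and $T$. Their lower bounds concern the worst set Φ of size $m$, for $m$ above an absolute constant.

- Over all finite action sets, the minimax expected average regret is $\Theta(1/\ln(e+\ln T/\ln\ln m))$ (Theorems 3 and 9).
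- On a fixed set of two or more actions, it tends to zero exactly when $\ln m=o(T)$. For fixed $m$, we determine it up to a factor $O(\ln\ln\ln T)$ (Theorems 11 and 13).
- For any countable family of transformations, one algorithm has vanishing expected average regret without knowing the horizon (Corollary 4).

Linear regret can be forced if the rewards react to the agent, or if the transformations may also read past rewards (Section 5.4).

Our upper bounds are closest in method to the swap-regret algorithms of Dagan et al. [2024] and Peng and Rubinstein [2024], from which we take the idea of telescoping over a hierarchy of learners. Choosing a random scale against a fixed sequence appears in Drucker [2013], Feige et al. [2017], and Qiao and Valiant [2019]. In our hierarchy, the scale is the amount of information that the agent's actions reveal.

For small action sets we also use the information-theoretic analysis of Russo and Van Roy [2016], combined with minimax duality as in Bubeck et al. [2015] and Lattimore and Szepesvári [2019]. We add the sparse sampling of Cesa-Bianchi et al. [2005] and the update-only-on-error device of Hardt and Rothblum [2010]. Our lower bounds use secret sharing [Shamir, 1979], much as it is used to expose double spending [Chaum et al., 1988], together with authentication by hashing [Wegman and Carter, 1981].

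## 2 Regret Analysis

### 2.1 Online Decision Problem

Let $A$ be a finite set of actions and $\Delta(A)$ the set of distributions on $A$. We identify an action with its point mass. A *reward schedule* is a sequence $r=(r_1,\dots,r_T)$ of functions $r_t:A\to[0,1]$. It is fixed before play and is unknown to the agent.

In round $t$ the agent chooses $a_t\in A$, possibly at random, and earns $r_t(a_t)$. In the terminology of Greenwald et al. [2006], an *informed* algorithm then observes $r_t$, while a *naïve* algorithm observes only $r_t(a_t)$. We write $a=(a_1,\dots,a_T)$. The total reward of a sequence $e\in\Delta(A)^T$ is

$$G(e)=\sum_{t=1}^T r_t\cdot e_t\in[0,T].$$

### 2.2 Sequence Transformations

**Definition 1** *A* sequence transformation *is any function $\phi:A^T\to\Delta(A)^T$.*

External, internal and swap transformations are special cases, applied round by round. So are time shifts, smoothing filters, and all rules that depend on the agent's earlier actions.

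### 2.3 Regret

The *$\phi$-regret* of the agent is $R^\phi=G(\phi(a))-G(a)$.

**Definition 2** *The* minimax average regret *with $n$ actions and $m$ transformations is*

$$\mathcal M_n(T,m)=\sup_{|\Phi|\le m}\ \inf_{\mathcal L}\ \sup_r\ \mathbb E\left[\max_{\phi\in\Phi}\frac1T R^\phi\right],$$

*where $|A|=n$, Φ is nonempty, and $\mathcal L$ ranges over informed algorithms. We let $\mathcal M(T,m)=\sup_n\mathcal M_n(T,m)$.*

Since $m$ is only an upper bound on $|\Phi|$, we assume $m\ge16$ throughout. Our bounds are expressed in terms of

$$D=\ln\left(e+\frac{\ln T}{\ln\ln m}\right),\qquad L=\ln\left(e+\frac{T}{\ln m}\right).$$

Both quantities are at least 1. Unless stated otherwise, implied constants are absolute.

## 3 Regret Matching on a Ladder

In this section, we give an explicit algorithm whose bound does not depend on the action set. It builds an increasing chain of sets of action sequences and runs regret matching on one of them, chosen at random.

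### 3.1 Preliminaries

We use the standard bound for the exponential link function [Cesa-Bianchi and Lugosi, 2003; Greenwald et al., 2006, Theorem 15]. Suppose that at most $e^N$ experts receive rewards in $[0,1]$ for $B$ rounds. In each round, choose an expert with probability proportional to $\exp(\eta\times\text{its reward so far})$, where $\eta=\sqrt{2N/B}$. The expected total reward is then at least that of the best expert minus $\sqrt{2NB}$.

For $B\le T$, *dividing time into $B$ blocks* means using consecutive blocks of length $\lfloor T/B\rfloor$ or $\lceil T/B\rceil$. Each block has at most $2T/B$ rounds. A *$B$-splice* of a set $E\subseteq A^T$ is a sequence that agrees on each block with some member of $E$.

### 3.2 The Ladder Algorithm

Let $N_0=\lceil\ln m\rceil\ge3$, $N_{j+1}=N_j^5$, and $B_j=N_j^3$. Algorithm 1 takes a depth $d\ge1$ with $B_{d-1}\le T$.

**Algorithm 1** Ladder$(\Phi,T,d)$

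1. Let $E_0$ contain one arbitrary sequence.
2. For $j=0,\dots,d-1$, form $E_{j+1}$ from $E_j$ as follows. For every $\phi\in\Phi$ and every $B_j$-splice $s$ of $E_j$, add one action sequence sampled from $\phi(s)$.
3. Draw $J$ uniformly from $\{0,\dots,d-1\}$, and divide time into $B_J$ blocks.
4. At the start of each block, choose a member of $E_J$ by the rule of Section 3.1, with $N=N_J$, $B=B_J$, and block rewards divided by $2T/B_J$. Follow that member throughout the block.

**Theorem 3** *Let $A$ be finite, and let Φ contain at most $m$ sequence transformations. If $B_{d-1}\le T$, then on every reward schedule Algorithm 1 guarantees*

$$\mathbb E\left[\max_{\phi\in\Phi}\frac1TR^\phi\right]\le\frac3d .$$

*Consequently $\mathcal M(T,m)\le12/D$ for all $T$.*

**Proof** By induction $|E_j|\le e^{N_j}$, because

$$|E_{j+1}|\le|E_j|+m|E_j|^{B_j}\le\exp(1+N_j+N_j^4)\le\exp(N_j^5).$$

Fix the schedule, and let $v_j=\mathbb E\max_{e\in E_j}G(e)\in[0,T]$. Then

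$$\mathbb E[G(a)\mid J=j]\ \ge\ v_j-\frac{2T}{B_j}\sqrt{2N_jB_j}\ \ge\ v_j-\frac{3T}{N_j},\tag{1}$$

$$\mathbb E\Big[\max_\phi G(\phi(a))\ \Big|\ J=j\Big]\ \le\ v_{j+1}.\tag{2}$$

Line (1) follows from Section 3.1. For line (2), condition on $E_j$, and let $(\phi,s)$ maximize $G(\phi(s))$ over Φ and all $B_j$-splices of $E_j$. Since $a$ is such a splice, this maximum is at least $\max_\phi G(\phi(a))$. It is also the expected reward of the sequence added to $E_{j+1}$ for the pair $(\phi,s)$.

Subtracting (1) from (2) and averaging over $j$ gives

$$\mathbb E\max_\phi R^\phi\le\frac1d\left(v_d-v_0+\sum_{j<d}\frac{3T}{N_j}\right)\le\frac{3T}d .$$

For the last claim, note that $\ln N_0\le2\ln\ln m$. If $T<B_0$, then $D\le\ln(e+6)$ and the claim is trivial. Otherwise take the largest admissible $d$. Then $T<N_0^{3\cdot5^d}$, so $D\le\ln(e+6\cdot5^d)\le4d$. ■

### 3.3 Unknown Horizon

A *rule* specifies a sequence transformation on $A^t$ for every $t$. Let $R_t^\phi$ denote the regret at time $t$ when the rule $\phi$ is applied to $(a_1,\dots,a_t)$. The next result applies, for example, to the family of all computable rules.

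**Corollary 4** *For any finite $A$ and any rules $\phi^1,\phi^2,\dots$, there is an informed algorithm such that*

$$\lim_{t\to\infty}\ \sup_r\ \mathbb E\left[\max_{i\le t}\frac1t\big(R_t^{\phi^i}\big)^+\right]=0 .$$

**Proof** Let $F(x)=(\ln x)^{x/2}$ for $x\ge3$, and draw $u$ uniformly from $[0,1]$. Put $\tau_0=0$ and $\tau_k=\lfloor F(k+2+u)\rfloor$ for $k\ge1$. During rounds $\tau_k+1,\dots,\tau_{k+1}$, run a fresh copy of the algorithm of Theorem 3 with horizon $T'=\tau_{k+1}$, stopping it early.

Give this copy the identity and one transformation for each pair $(i,t)$ with $i\le T'$ and $\tau_k<t\le T'$. That transformation prepends the $\tau_k$ actions already played, applies $\phi^i$ to the first $t$ entries, and discards the first $\tau_k$ entries. There are at most $T'^2+1$ transformations.

Fix a large $t$. Condition on $u$, which determines the $k$ with $\tau_k<t\le\tau_{k+1}$, and on the first $\tau_k$ actions. Setting all rewards after time $t$ to zero does not affect play up to time $t$. Theorem 3 therefore bounds the conditional expectation of $\max_{i\le t}(R_t^{\phi^i})^+$ by

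$$\tau_k+O(T'/\ln\ln T').$$

Write $t=F(x)$. Then $v=x-(k+2+u)$ is uniform on $(0,1]$. Since $(\ln F)'(x)=\frac12\ln\ln x+o(1)$, we have $\tau_k/t=O((\ln x)^{-v/2})$ and $T'/t=O(\sqrt{\ln x})$. Also $\ln\ln T'\ge\ln x$ for large $x$. Both terms, divided by $t$, therefore tend to zero in expectation. ■

## 4 General Bounding Theorems

The two theorems in this section relate regret to what the agent's actions reveal. The first gives an upper bound when they reveal little. The second gives a lower bound when good play forces them to reveal much.

### 4.1 Upper Bounds

Let the schedule $r$ be drawn from a known distribution with finite support, and let $I(\cdot\,;\cdot)$ denote mutual information in nats. Define

$$V(N)=\max\{\mathbb E\,G(X):\ I(X;r)\le N\},$$

where $X$ ranges over random elements of $A^T$ jointly distributed with $r$. The maximum is attained by compactness. The function $V$ is nondecreasing and takes values in $[0,T]$.

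**Theorem 5** *If $|\Phi|\le m$, then every algorithm satisfies*

$$\mathbb E\max_{\phi\in\Phi}R^\phi\le V\big(I(a;r)+\ln m\big)-\mathbb E\,G(a).$$

**Proof** Let $\phi^*$ maximize $G(\phi(a))$, and sample $X$ from $\phi^*(a)$ with fresh randomness. Then $\mathbb E\,G(X)=\mathbb E\max_\phi G(\phi(a))$, and $I(X;r)\le I(a,\phi^*;r)\le I(a;r)+\ln m$. ■

### 4.2 Lower Bounds

For rewards in $\{0,1\}$, the agent's *loss* is the number of rounds in which it earns 0. In the following definition, a key suffices for perfect play in hindsight, while good online play discloses a message. We will use messages that are longer than the keys.

**Definition 6 (Trap)** *A $(\kappa,\mu,\ell,\theta,\beta)$-trap over $A$ consists of three parts:*

1. *for each message $M\in\{0,1\}^\mu$, a joint distribution of a key $K\in\{0,1\}^\kappa$ and a $\{0,1\}$-valued reward schedule of length $\ell$;*
2. *a map $\mathrm{play}:\{0,1\}^\kappa\to A^\ell$ such that $\mathrm{play}(K)$ always has loss zero;*
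3. *a map $\mathrm{dec}:A^\ell\to\{0,1\}^\mu$ such that, for every $M$ and every informed algorithm (which may depend on $M$),*

$$P\big(\text{loss}<\theta\ell\ \text{ and }\ \mathrm{dec}(a)\ne M\big)\le\beta .$$

**Theorem 7** *Let $A\supseteq\{0,1\}$, $1\le d\le T$, $\ell=\lfloor T/d\rfloor$, and $0<\theta\le1/2$. Let $\kappa_1,\dots,\kappa_d$ be positive integers with $\kappa_d\ge2\theta\ell$. Suppose that a $(\kappa_j,3\kappa_{j+1},\ell,\theta,\beta_j)$-trap over $A$ exists for each $j<d$, and that*

$$\sum_{j<d}\big(\beta_j+3\kappa_{j+1}2^{-\kappa_j}\big)\le\frac14.\tag{3}$$

*Then there is a set Φ of at most $2^{3\kappa_1}+1$ sequence transformations such that every informed algorithm has, on some reward schedule,*

$$\mathbb E\left[\max_{\phi\in\Phi}\frac1TR^\phi\right]\ge\frac{\theta}{8d}.$$

**Proof** We construct a random schedule that does not depend on the agent's actions. Use $d$ slots of $\ell$ rounds, numbered backward in time, so that slot $d$ comes first and slot 1 last. Leftover rounds reward every action. Each slot $j$ has a *header* $H_j$ of $3\kappa_j$ bits.

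For slot $d$, draw $K_d\in\{0,1\}^{\kappa_d}$ uniformly, and let $\ell'=\min(\ell,\kappa_d)$. Round $i\le\ell'$ of the slot rewards only the action equal to bit $i$ of $K_d$. Its other rounds reward every action. Let $\mathrm{play}_d$ play the bits of its argument, so that $\mathrm{play}_d(K_d)$ has loss zero. Let $H_d$ be $K_d$ padded with zeros.

For $j=d-1,\dots,1$, draw the key $K_j$ and the schedule of slot $j$ from the $j$th trap, with message $M_j=H_{j+1}$. Draw $s_j$ uniformly from the field with $2^{\kappa_j}$ elements, and put

$$H_j=\big(K_j,\ s_j,\ \mathrm{hash}(s_j,M_j)\big).$$

Here $\mathrm{hash}(s,M)$ is the value at $s$ of the polynomial whose coefficients are the bits of $M$. Two distinct messages have the same hash for fewer than $3\kappa_{j+1}$ values of $s$.

The set Φ contains the identity and one transformation $\phi_H$ for each $H\in\{0,1\}^{3\kappa_1}$. The transformation $\phi_H$ starts at slot 1, holding the header $H$. At slot $j$, holding a header $(K,s,z)$, it acts as follows.

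- If $j<d$, it computes $\hat M_j$ by applying $\mathrm{dec}_j$ to the agent's actions in slot $j$. If $\mathrm{hash}(s,\hat M_j)=z$, it moves to slot $j+1$, holding the header $\hat M_j$.
- If $j=d$ or the hash does not match, it replaces slot $j$ by $\mathrm{play}_j(K)$ and stops. All other actions are unchanged.

For each $j<d$, consider two failure events. The first is that $\hat M_j\ne M_j$ although the loss in slot $j$ is below $\theta\ell$. Conditioning on $M_j$ and on everything before the slot, Definition 6 bounds its probability by $\beta_j$. The second is that $\hat M_j\ne M_j$ but their hashes at $s_j$ agree. Since $s_j$ affects only rounds after slot $j$, it is independent of $(M_j,\hat M_j)$. This event therefore has probability at most $3\kappa_{j+1}2^{-\kappa_j}$.

The loss in slot $d$ stochastically dominates a Binomial$(\ell',1/2)$ variable, so it is at least $\ell'/2\ge\theta\ell$ with probability at least $1/2$. By (3), with probability at least $1/4$ this happens and no failure occurs.

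On that event, $\phi_{H_1}$ holds the true header of every slot it visits. It stops at a slot where the agent's loss is at least $\theta\ell$, and it reduces that loss to zero. Because Φ contains the identity, the maximum regret is never negative. Hence $\mathbb E\max_\phi R^\phi\ge\theta\ell/4\ge\theta T/(8d)$. Some fixed schedule attains this average. ■

## 5 Bounds for Specific Action Sets

We apply the general theorems first to unrestricted action sets and then to action sets of a given size.

### 5.1 Unrestricted Action Sets

With enough actions, the length of the message can be quadratic in the length of the key.

**Lemma 8** *Let $S\le\ell$ be a positive multiple of 4, let $\mu\le3S^2/4$, and let $|A|\ge2^{6S}$. Then there is a $(6S,\mu,\ell,1/8,e^{-S/32})$-trap over $A$.*

The proof is in the appendix.

**Theorem 9** *There is an absolute constant $m_0$ such that, for all $m\ge m_0$ and all $T$,*

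$$\frac1{320\,D}\le\mathcal M(T,m)\le\frac{12}D .$$

*The lower bound holds with $2^{6T}$ actions.*

**Proof** The upper bound is Theorem 3. For the lower bound, let $S_1$ be the largest power of two with $2^{18S_1}<m$. Put $S_{j+1}=S_j^2/32$ and $\kappa_j=6S_j$. For large $m_0$ we have $S_1/32\ge\sqrt{\ln m}\ge2$, so the $S_j$ are increasing powers of two.

Let $d$ be the least positive integer with $(d+1)S_d>T$, and let $\ell=\lfloor T/d\rfloor$. Then $d\le T$ and $\kappa_d\ge\ell$. For $j<d$ we have $S_j\le\ell$ and $3\kappa_{j+1}\le3S_j^2/4$, so Lemma 8 supplies the traps required by Theorem 7. The sum in (3) is at most

$$\sum_j\big(e^{-S_j/32}+S_j^2\,2^{-6S_j}\big),$$

which is below $1/4$ for large $m_0$. Thus $\mathcal M(T,m)\ge1/(64d)$.

If $d\ge2$, then $(S_1/32)^{2^{d-2}}=S_{d-1}/32\le T$, so $2^{d-3}\ln\ln m\le\ln T$. In all cases $d\le3+D/\ln2\le5D$. ■

### 5.2 Action Sets of a Given Size

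With few actions, the agent can nearly match any hindsight sequence while revealing only moderately more information than that sequence does. Apart from small additive terms, its shortfall is a small fraction of the value of further information.

**Lemma 10** *Fix a distribution of schedules as in Section 4.1, and let $|A|=n\ge2$. Let $N\ge1$, $h\ge4$ and $d\ge2$ be integers with $B=2nh^3d^2N\le T$. Then some naïve algorithm satisfies*

$$I(a;r)\le2nh^3N\ln(e\,n\,d^2),\tag{4}$$

$$V(N)-\mathbb E\,G(a)\le\frac4h\big(V(B)-V(N)\big)+\frac{3T}d+B.\tag{5}$$

The proof is in the appendix.

**Theorem 11** *Let $|A|=n\ge2$ and $|\Phi|\le m$. Let $d\ge2$ be an integer, and put $h=\lceil\ln d\rceil+3$ and $\lambda=2n^2h^4$. If $T\ge d^3\lambda^d\lceil\ln m\rceil$, then some naïve algorithm guarantees*

$$\mathbb E\left[\max_{\phi\in\Phi}\frac1TR^\phi\right]\le\frac{10}d$$

*on every reward schedule. Consequently, for all $T$, and even with naïve algorithms,*

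$$\mathcal M_n(T,m)=O\left(\frac{\ln(n\ln(e+L))}{L}\right).$$

**Proof** Round all rewards down to multiples of $1/T$. This changes each regret by at most $1\le T/d$. There are now finitely many schedules and finitely many deterministic naïve algorithms. By the minimax theorem, it suffices to achieve expected regret at most $9T/d$ against each known distribution of schedules.

Fix such a distribution. In this proof, let $N_j=\lambda^j\lceil\ln m\rceil$ and $V_j=V(N_j)$. For $0\le j<d$, apply Lemma 10 with $N=N_j$. Its parameter $B$ satisfies $B\le\lambda d^2N_j\le T/d$. Since $\lambda^{h-1}\ge e^{2(h-1)}\ge d^2$, it also satisfies $B\le N_{j+h}$.

Next, $\ln(e\,n\,d^2)\le n+2h-6\le nh-1$, so (4) gives $I(a;r)+\ln m\le N_{j+1}$. By Theorem 5 and (5), the $j$th algorithm has

$$\mathbb E\max_\phi R^\phi\le(V_{j+1}-V_j)+\frac4h(V_{j+h}-V_j)+\frac{4T}d.\tag{6}$$

Over $0\le j<d$, the differences $V_{j+1}-V_j$ sum to at most $T$, and the differences $V_{j+h}-V_j$ sum to at most $hT$. Hence the right side of (6) is at most $9T/d$ for some $j$.

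For the last claim, let $\Lambda=\ln(n\ln(e+L))$ and $d=\lfloor cL/\Lambda\rfloor$, where $c\le1/2$ is a small absolute constant. If $d<2$, the trivial bound 1 suffices. Otherwise $2\le d\le L$ and $\ln\lambda=O(\Lambda)$. For small enough $c$ it follows that

$$\ln(2d^3\lambda^d)\le L/2\le\ln(T/\ln m),$$

which implies the condition on $T$. ■

Even with two actions, the message can be longer than the key by a constant factor.

**Lemma 12** *Let $Q=2(2^{39}+1)$ and $A\supseteq\{0,1\}$. For every positive integer $S$ with $QS\le\ell$, there is a $(2S,12S,\ell,1/(120Q),e^{-S/200})$-trap over $A$.*

The proof is in the appendix.

**Theorem 13** *There are absolute constants $c>0$ and $m_0$ such that $\mathcal M_n(T,m)\ge c/L$ for all $n\ge2$, all $m\ge m_0$, and all $T$.*

**Proof** Let $S_1$ be the largest integer with $2^{6S_1}<m$. Put $S_{j+1}=2S_j$ and $\kappa_j=2S_j$, so that $3\kappa_{j+1}=12S_j$. Let $d$ be the least positive integer with $(d+1)QS_d>T$, and put $\ell=\lfloor T/d\rfloor$ and $\theta=1/(120Q)$.

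Then $d\le T$ and $\kappa_d\ge\ell/Q\ge2\theta\ell$. For $j<d$ we have $QS_j\le\ell$, so Lemma 12 supplies the traps. The sum in (3) is at most $\sum_j(e^{-S_j/200}+12S_j4^{-S_j})$, which is below $1/4$ for large $m_0$. Theorem 7 now gives the lower bound $\theta/(8d)$.

If $d\ge2$, then $2^{d-2}\ln m\le QS_{d-1}\le T$. In all cases $d\le2+L/\ln2\le4L$. ■

### 5.3 Summary of Bounds

| Action set | Lower bound | Upper bound | Tends to zero exactly when |
|---|---|---|---|
| Unrestricted | $1/(320D)$ | $12/D$ | $\ln m=T^{o(1)}$ |
| Fixed, $n\ge2$ | $\Omega(1/L)$ | $O(\ln(n\ln(e+L))/L)$ | $\ln m=o(T)$ |

Table 1: Minimax expected average regret against $m\ge m_0$ arbitrary sequence transformations on fixed reward schedules.

Table 1 collects the bounds. On a fixed action set, the agent can compete with $e^{o(T)}$ arbitrary transformations. This is the same range of $m$ in which the bound $\sqrt{2\ln m/T}$ for ordinary transformations vanishes. The rate, however, is much slower. By Theorem 13, no algorithm has average regret that decays polynomially in $T$ for every Φ of a sufficiently large constant size. In particular, no choice of link function achieves this.

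### 5.4 Necessity of the Assumptions

We assumed that the schedule is fixed and that the transformations read only actions. Neither assumption can be removed.

**Proposition 14** *Let $A=\{0,1\}$, and suppose that $r_t$ may depend on $a_1,\dots,a_{t-1}$. For every $T$, there are a set Φ of at most 50 sequence transformations and a randomized adversary against which every algorithm has $\mathbb E\max_\phi R^\phi\ge T/48$.*

The proof is in the appendix.

**Observation 15** *Suppose that transformations may also read past rewards. Then, with two actions and two transformations, every algorithm has $\mathbb E\max_\phi R^\phi\ge(T-1)/12$ on some fixed schedule.*

**Proof** Round $t$ rewards only the action $\sigma_t\in\{0,1\}$. Here $\sigma_1$ is uniform, and each $\sigma_t$ differs from $\sigma_{t-1}$ independently with probability $1/4$. Let $\phi_1$ replace $a_t$ by $\sigma_{t-1}$ for $t>1$, and let $\phi_2$ replace $a_t$ by $a_{t+1}$ for $t<T$.

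Put $u=\sum_{t>1}P(a_t\ne\sigma_{t-1})$. Then $\mathbb E R^{\phi_1}=u/2$. The agent earns at most $3/4$ per round in expectation, so $\mathbb ER^{\phi_2}\ge(T-1)/4-u$. Average these with weights $2/3$ and $1/3$. ■

## 6 Future Work

For a fixed action set and fixed $m\ge m_0$, a factor of $\ln\ln\ln T$ separates our two bounds. The exact dependence on the number of actions between the two rows of Table 1 is also open. Finally, our lower bounds use transformations designed to decode the agent's play. Natural families, such as time shifts, may admit faster rates and efficient algorithms.

## Appendix

### Proof of Lemma 8

Let $\mathbb F$ be the field with $2^{3S}$ elements. Identify each $x\in\mathbb F$ with a string $(x_1,\dots,x_S)$ of three-bit symbols, and regard $\mathbb F\times\mathbb F$ as a subset of $A$. Since $\mu\le3S^2/4$, we can encode the messages as distinct polynomials over $\mathbb F$ of degree less than $S/4$.

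Given the message polynomial $f$, draw $b\in\mathbb F$ uniformly. The key is $K=(b,f(b))$, and $\mathrm{play}(K)$ plays this pair in every round. The schedule has $S$ stages of $w=\lfloor\ell/S\rfloor$ rounds, so that $Sw\ge\ell/2$. Leftover rounds reward every action. Stage $i$ rewards exactly the actions

$$(x,f(x))\quad\text{with}\quad(x_1,\dots,x_{i-1})=(b_1,\dots,b_{i-1}).$$

Thus $\mathrm{play}(K)$ has loss zero. The decoder returns the message whose polynomial's graph contains the agent's action in the largest number of the $Sw$ stage rounds.

Fix the algorithm's randomness. Call a round of stage $i$ *lucky* if its action is a pair $(x,z)$ with $x_i=b_i$. The actions in stage $i$ are determined by $b_1,\dots,b_{i-1}$. Given these symbols, the expected fraction of lucky rounds in that stage is at most $1/8$. By the Azuma–Hoeffding inequality, fewer than $Sw/4$ rounds are lucky, except with probability $e^{-S/32}$.

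Suppose that this holds and that the loss is below $\ell/8\le Sw/4$. Then the action lies on the graph of $f$ in more than $3Sw/4$ stage rounds. Consider another message polynomial $f'$. The stage rounds whose actions lie on its graph are of three kinds.

- Unrewarded rounds. There are fewer than $Sw/4$ of these.
- Lucky rounds. There are fewer than $Sw/4$ of these.
- Rewarded rounds that are not lucky. In such a round the action is $(x,f(x))$ with $f(x)=f'(x)$, which leaves fewer than $S/4$ choices of $x$. The stage must be the first position at which $x$ differs from $b$, so each $x$ accounts for at most $w$ such rounds.

The total is below $3Sw/4$, so the decoder returns $f$. ■

### Proof of Lemma 10

Let $X$ attain $V(N)$. We first estimate $X$ online from $B$ sampled bits. We then approximate that estimate by one that is rarely updated, and play according to the approximation.

*Step 1: estimating $X$.* Divide time into $B$ blocks. In block $i$, choose a uniform round $\tau_i$ and a uniform action $\alpha_i$, independently of everything else. The agent plays $\alpha_i$ in round $\tau_i$ and draws a bit $Z_i$ with mean $r_{\tau_i}(\alpha_i)$.

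Let $\mathcal F_i=(\tau_j,\alpha_j,Z_j)_{j<i}$, and let $Y_i$ be the conditional law of $X$ given $\mathcal F_i$. For $t$ in block $i$, let $y_t$ be the $t$th marginal of $Y_i$. The agent can compute these laws because it knows the joint distribution of $(r,X)$. Put $g_i=I(X;Z_i\mid\mathcal F_i,\tau_i,\alpha_i)$. By the chain rule and data processing,

$$\sum_ig_i=I(X;\mathcal F_{B+1})\le I(X;r)\le N.\tag{7}$$

For $t$ in block $i$ and $b\in A$, let

$$\xi_t(b)=\mathbb E[r_t(b)\mid\mathcal F_i,X_t=b]-\mathbb E[r_t(b)\mid\mathcal F_i],$$

with $\xi_t(b)=0$ if $y_t(b)=0$. Given $\mathcal F_i$ and $(\tau_i,\alpha_i)=(t,b)$, Pinsker's inequality shows that the information between $X_t$ and $Z_i$ is at least $2y_t(b)\xi_t(b)^2$. Each pair $(t,b)$ is chosen with probability at least $B/(2nT)$. So (7) gives

$$\mathbb E\sum_{t,b}y_t(b)\xi_t(b)^2\le\frac{nTN}B .$$

By the Cauchy–Schwarz inequality,

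$$V(N)-\mathbb E\,G(y)=\mathbb E\sum_{t,b}y_t(b)\xi_t(b)\le T\sqrt{nN/B}\le\frac T{2d}.\tag{8}$$

*Step 2: a rarely updated approximation.* Put $\delta=1/h$. We maintain distributions $W_i$ on $A^T$, starting from $W_1=Y_1$. For $t$ in block $i$, let $\pi_t$ be the $t$th marginal of $W_i$. Call round $t$ *bad* if some action $b$ satisfies

$$\pi_t(b)\ge\delta/n\quad\text{and}\quad y_t(b)<(1-\delta)\pi_t(b).$$

If $\tau_i$ is bad, let $\sigma_i$ be the first such action in a fixed order. Obtain $W_{i+1}$ by multiplying $W_i(x)$ by $1-\delta$ whenever $x_{\tau_i}=\sigma_i$, and normalizing. If $\tau_i$ is not bad, put $\sigma_i=\bot$ and $W_{i+1}=W_i$.

All the $W_i$ have the same support as $Y_1$, so the divergences below are finite. An update at $(t,b)=(\tau_i,\sigma_i)$ gives

$$\begin{aligned}
\mathrm{KL}(Y_i\|W_{i+1})-\mathrm{KL}(Y_i\|W_i)&=\ln(1-\delta\pi_t(b))-y_t(b)\ln(1-\delta)\\
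&\le-\pi_t(b)\big(\delta+(1-\delta)\ln(1-\delta)\big)\\
&\le-\delta^3/(2n).
\end{aligned}$$

The last line uses $\delta+(1-\delta)\ln(1-\delta)\ge\delta^2/2$.

The distribution $W_{i+1}$ is determined by $(\mathcal F_i,\tau_i,\alpha_i)$, and given these variables $X$ has law $Y_i$. Therefore

$$\mathbb E\,\mathrm{KL}(Y_{i+1}\|W_{i+1})=\mathbb E\,\mathrm{KL}(Y_i\|W_{i+1})+g_i .$$

The divergence starts at zero and is never negative. By (7), the expected number of updates is thus at most $u=2nh^3N=B/d^2$. The bad rounds of block $i$ are determined by $\mathcal F_i$, and $\tau_i$ is uniform on that block. Hence the expected number of bad rounds is at most $(2T/B)u=2T/d^2\le T/d$.

*Step 3: the algorithm and its reward.* Obtain $p_t$ from $\pi_t$ by deleting the actions of probability below $\delta/n$ and normalizing. In every round other than the $\tau_i$, the agent plays a fresh sample from $p_t$. Thus $\mathbb E\,G(a)\ge\mathbb E\,G(p)-B$.

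The deleted mass is at most $\delta$. In a round that is not bad, it follows that $y_t\ge(1-\delta)^2p_t\ge(1-2\delta)p_t$ coordinatewise. We may then write

$$y_t=(1-2\delta)p_t+2\delta q_t\quad\text{with }q_t\in\Delta(A).$$

In bad rounds put $q_t=p_t$. The sequence $q$ is determined by $\mathcal F_{B+1}$, and $I(\mathcal F_{B+1};r)\le B\ln2$. Sampling an action sequence from $q$ therefore shows that $\mathbb E\,G(q)\le V(B)$. Hence

$$\mathbb E\,G(y)\le(1-2\delta)\,\mathbb E\,G(p)+2\delta V(B)+T/d .$$

Together with (8), this gives

$$(1-2\delta)\big(V(N)-\mathbb E\,G(p)\big)\le2\delta\big(V(B)-V(N)\big)+\frac{3T}{2d}.$$

The right side is nonnegative and $1-2\delta\ge1/2$, so (5) follows.

*Step 4: the information revealed.* The sequence $a$ is a function of $(\sigma_1,\dots,\sigma_B)$ and of randomness independent of $r$, namely the $\tau_i$, the $\alpha_i$, and the coins used to sample from $p_t$. So $I(a;r)$ is at most the sum of the entropies of the $\sigma_i$.

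Let $u_i=P(\sigma_i\ne\bot)$, so that $\sum_iu_i\le u$. The entropy of $\sigma_i$ is at most $u_i\ln(en/u_i)$, which is concave and increasing in $u_i\in[0,1]$. Therefore $I(a;r)\le u\ln(enB/u)$, which is (4). ■

### Proof of Lemma 12

Let $q=2^{39}$, so that $Q=2(q+1)$. At most $2^Sq^{2S/3}$ words in $\{1,\dots,q\}^S$ agree with a given word in more than $S/3$ positions. A greedy choice therefore yields $q^{S/3}/2^S=2^{12S}$ codewords, any two of which agree in at most $S/3$ positions. Encode the message as a codeword $c$.

Let $w=\lfloor\ell/(QS)\rfloor\ge\ell/(2QS)$. The schedule has $S$ consecutive segments. Each segment has cells numbered $0,\dots,q$, and each cell has two halves of $w$ rounds. Leftover rounds reward every action.

The key consists of independent uniform pairs $K_1,\dots,K_S\in\{0,1\}^2$. In every cell of segment $i$, $\mathrm{play}(K)$ plays the two bits of $K_i$ in the two halves. In that segment, cells numbered below $c_i$ reward every action. The remaining cells reward only the action of $\mathrm{play}(K)$.

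The *pattern* of a cell is the pair of bits recording, for each half, whether the agent played action 1 in a strict majority of its rounds. Let $\hat c_i$ be the last cell of segment $i$ whose pattern differs from that of the preceding cell in the segment, or 1 if there is none. The decoder returns the message whose codeword agrees with $\hat c$ in the most positions.

Cell $c_i-1$ ends before any reward depends on $K_i$. Given all earlier play, its pattern differs from $K_i$ with probability $3/4$. By Hoeffding's inequality, this happens in at least $7S/10$ segments, except with probability $e^{-S/200}$.

Suppose that this holds and that the loss is below $\ell/(120Q)\le Sw/60$. Then fewer than $S/30$ segments have loss at least $w/2$. In every other segment $i$, all cells from $c_i$ onward have pattern $K_i$. Hence $\hat c$ agrees with $c$ in more than $7S/10-S/30=2S/3$ positions. Any other codeword agrees with $\hat c$ in fewer than $S/3+S/3$ positions, so the decoder is correct. ■

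### Proof of Proposition 14

The adversary plays in phases. At the start of a phase it draws a fair bit, and throughout the phase it rewards only that action. Call a round a *hit* if the agent is rewarded and a *miss* otherwise. A phase ends after the first round at which its hits are at least four times its misses.

A phase that starts with a hit ends at once. Let $Z$ be the number of such phases. Let $W$ be the total number of misses, and let $W'$ be the number of misses in the unfinished last phase, or zero if there is none. Every phase is equally likely to start with a hit or a miss, so $\mathbb EZ\le\mathbb EW$. Also $T\le5W+Z$. Hence $\mathbb EW\ge T/6$.

The transformation $\psi$ reads the actions in order, using two stacks labeled 0 and 1. A round with action $b$ pops one token from stack $b$, if there is one, and pushes four tokens onto stack $1-b$. At the end, $\psi$ flips the action of every round whose four tokens have all been popped.

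Consider a phase with bit $b$ that starts with a miss. The height of stack $b$ stays above its initial value until the phase ends, and then returns to that value. So the hits of this phase pop only tokens pushed by its misses. If the phase finishes, all its misses are flipped.

It follows that tokens pushed by hits are popped only by misses and by the $Z$ one-round phases. At most $(W+Z)/4$ hits are therefore flipped, and

$$\mathbb ER^\psi\ge\mathbb E\left[W-W'-\frac{W+Z}4\right]\ge\frac T{12}-\mathbb EW'.\tag{9}$$

For $0\le i\le24$ and $b\in\{0,1\}$, let $\chi_{i,b}$ keep the first $\lfloor iT/24\rfloor$ actions and play $b$ afterward. Both transformations with $i=24$ are the identity. Together with $\psi$, this makes at most 50 transformations.

If there is an unfinished phase, one of the $\chi_{i,b}$ leaves all earlier phases unchanged and plays that phase's bit in all but at most $T/24$ of its rounds. If there is none, the identity has regret $0=W'$. In either case $\max_\phi R^\phi\ge W'-T/24$. Taking expectations and adding (9) gives $2\,\mathbb E\max_\phi R^\phi\ge T/24$. ■

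## References

A. Blum and Y. Mansour. From external to internal regret. *Journal of Machine Learning Research*, 8:1307–1324, 2007.

S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. In *COLT*, 2015.

N. Cesa-Bianchi and G. Lugosi. Potential-based algorithms in on-line prediction and game theory. *Machine Learning*, 51(3):239–261, 2003.

N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 51(6), 2005.

D. Chaum, A. Fiat, and M. Naor. Untraceable electronic cash. In *CRYPTO*, 1988.

Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. In *STOC*, 2024. arXiv:2310.19786.

A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 5(3), 2013.

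U. Feige, T. Koren, and M. Tennenholtz. Chasing ghosts: Competing with stateful policies. *SIAM Journal on Computing*, 46(1), 2017.

A. Greenwald and A. Jafari. A general class of no-regret learning algorithms and game-theoretic equilibria. In *COLT*, 2003.

A. Greenwald, Z. Li, and C. Marks. Bounds for regret-matching algorithms. In *International Symposium on Artificial Intelligence and Mathematics*, 2006.

M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. In *COLT*, 2019. arXiv:1902.00470.

E. Lehrer. A wide range no-regret theorem. *Games and Economic Behavior*, 42(1):101–115, 2003.

M. Mohri and S. Yang. Conditional swap regret and conditional correlated equilibrium. In *NIPS*, pages 1314–1322, 2014.

M. Mohri and S. Yang. Online learning with transductive regret. In *NIPS*, pages 5214–5224, 2017.

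B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. In *STOC*, 2024. arXiv:2310.19647.

M. Qiao and G. Valiant. A theory of selective prediction. In *COLT*, 2019. arXiv:1902.04256.

A. Rakhlin, K. Sridharan, and A. Tewari. Online learning: Beyond regret. In *COLT*, 2011. arXiv:1011.3168.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17, 2016.

A. Shamir. How to share a secret. *Communications of the ACM*, 22(11):612–613, 1979.

M. Wegman and J. L. Carter. New hash functions and their use in authentication and set equality. *Journal of Computer and System Sciences*, 22(3):265–279, 1981.
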